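# Θ(d + log K) Items with Generic Attributes Identify Every Mixture of K Linear Multinomial Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed multinomial logit (MMNL) model describes a population of $K$ types, each choosing by its own logit rule. Identification from a finite item universe has mostly been studied with a free weight for every type and item. In applications, utilities are usually linear in $d$ observed attributes. We ask how many items this linear model needs if only the population's choice probabilities on subsets of the universe are known.

Chapter 2 determines the answer up to an asymptotic factor of two. For every $\eta\in(0,1)$, almost every universe of at least $(2+\eta)(d+\log_2K)+C_\eta$ items distinguishes all mixtures of at most $K$ types from one another. Genericity is required of the attributes only: the types need not be generic, separated or bounded. No universe of at most $(1-\eta)(d+\log_2K)-C_\eta$ items has this property. The proof counts poles over a function field and uses the singularity probability of random Bernoulli matrices. For a fixed identifying universe, fixed $K$ and bounded coefficients, polynomial learnability follows.

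# Chapter 1. Introduction

In a multinomial logit (MNL) model with linear utility, item $j$ has an attribute vector $z_j\in\mathbb R^d$ and a decision maker has a preference vector $\beta\in\mathbb R^d$. When offered a *slate*, that is, a nonempty set $\mathcal S\subseteq[m]$ of items, the decision maker selects $j\in\mathcal S$ with probability

$$q(j\mid\mathcal S;\beta)=\frac{\exp(\beta\cdot z_j)}{\sum_{i\in\mathcal S}\exp(\beta\cdot z_i)}.$$

Hu [2022] studies mixtures of these models in two settings. The first uses population-level data on many slates and replaces $\exp(\beta_k\cdot z_j)$ by a free parameter $\theta_{kj}$. It assumes that some universe size $\phi(K)$ makes $K$ types identifiable, and conjectures that $\phi(K)$ is polynomial. The second keeps the attributes, but requires repeated choices from each individual.

The two parametrizations agree only when the $z_j$ are affinely independent, which forces $m\le d+1$. Past that point, each new item doubles the number of slates and adds no unknown to the linear model. This suggests a question: **how large must the universe be for population-level data to identify $K$ types when the number of attributes is held at $d$?** We show that, for generic attributes, it is logarithmic in $K$.

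## 1.1 MMNL Formulation

A *$K$-MNL model* is a probability measure $\mu=\sum_k\alpha_k\delta_{\beta_k}$ on $\mathbb R^d$ with at most $K$ atoms. Given a known universe $\mathbf z=(z_1,\dots,z_m)$, its aggregated choice probabilities are

$$p_\mu^{\mathcal S}(j)=\sum_k\alpha_k\,q(j\mid\mathcal S;\beta_k).$$

They describe one choice per decision maker. Each item keeps the same attributes in all slates.

## 1.2 Literature Review

With free weights, Chierichetti et al. [2018] identify uniform mixtures of two MNLs. Zhao and Xia [2019], Tang [2020] and Zhang et al. [2022] treat two components with unequal weights. For complete rankings, Zhao et al. [2016] prove generic identifiability when $K\le\lfloor(m-2)/2\rfloor!$. They also show that identifying *every* mixture requires $m\ge2K$. Since rankings determine choices, a logarithmic universe is impossible with free weights.

For models with attributes, Grün and Leisch [2008] give sufficient conditions for identifiability. Zhao et al. [2022] transfer identifiability from the attribute-free ranking model, with an unconditional result for $K=2$. Fox et al. [2012] identify general mixing distributions when attributes vary continuously. Scheid et al. [2026] study the partial identification that results from finitely many slates and an unrestricted mixing distribution.

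The closest guarantee we know that covers all mixtures with finitely many measurements is the finite witness theorem of Amir et al. [2023]. It implies that $2K(d+1)+1$ binary logit comparisons, with generic attributes and intercepts, determine every $K$-atom measure. That argument spends fresh generic parameters on each measurement, so it uses order $Kd$ items. In our regime, exponentially many measurements share only $md$ generic parameters, which can be far fewer than the number of unknowns.

Table 1.1: Identification guarantees

| Work | Data | Size condition | Mixtures covered |
|---|---|---|---|
| Chierichetti et al. [2018] | Slates | $m\ge3$ | All uniform, $K=2$ |
| Zhao et al. [2016] | Rankings | $K\le\lfloor(m-2)/2\rfloor!$ | Generic |
| Amir et al. [2023] | Generic binary comparisons | $2K(d+1)+1$ comparisons | All |
| This work | Slates, generic attributes | $m=\Theta(d+\log K)$ | All |

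## 1.3 Overview

Section 2.1 states the main theorem and proves its lower bound. Section 2.2 develops two estimates on zeros in function fields. Section 2.3 combines them to prove the upper bound, and Section 2.4 deduces learnability. Chapter 3 lists what remains open.

# Chapter 2. Identifiability of MMNL with Linear Utilities

## 2.1 Problem Formulation

**Definition 2.1.** A universe $\mathbf z\in(\mathbb R^d)^m$ is *$K$-identifying* if any two $K$-MNL models $\mu,\nu$ with $p_\mu^{\mathcal S}=p_\nu^{\mathcal S}$ for all slates $\mathcal S$ are equal.

**Theorem 2.1 (Main result).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following hold for all $d,K\ge1$.*

*(a) If $m\ge(2+\eta)(d+\log_2K)+C_\eta$, then every $\mathbf z$ outside a closed set of Lebesgue measure zero is $K$-identifying. For these universes, the shares $p_\mu^{\mathcal S}(m)$ of the single item $m$, over the slates containing it, already determine $\mu$ among $K$-MNL models.*

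*(b) If $m\le(1-\eta)(d+\log_2K)-C_\eta$, then no $\mathbf z$ is $K$-identifying.*

The exceptional set in (a) does not depend on the mixture. Only the differences $z_j-z_m$ matter, so item $m$ may be taken to be a no-purchase option with $z_m=0$.

We begin with a necessary condition.

**Proposition 2.1.** *Let $b\in\mathbb R^d$ be nonzero. Suppose the numbers $b\cdot z_j$ take $L$ distinct values, with multiplicities $m_1,\dots,m_L$. If $\mathbf z$ is $K$-identifying, then $K<L\prod_i(m_i+1)$.*

*Proof.* Put $D=L\prod_i(m_i+1)$. The function $t\mapsto q(j\mid\mathcal S;tb)$ depends only on the value of $b\cdot z_j$ and on the number of items of $\mathcal S$ at each value. There are thus at most $D$ such functions, and singleton slates give the constant function $1$.

On any $D+1$ points of the line $\mathbb Rb$, some nonzero signed measure annihilates all these functions. Its positive and negative parts have equal mass and at most $D$ atoms each. After normalization they are distinct $D$-MNL models with the same choice probabilities. □

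*Proof of Theorem 2.1(b).* Let $\mathbf z$ be $K$-identifying. If $m\le d$, some $b\ne0$ is orthogonal to all $z_j-z_1$, and $\delta_0$ and $\delta_b$ are indistinguishable. Hence $m>d$.

Choose $b\neq0$ orthogonal to $z_2-z_1,\dots,z_d-z_1$. One multiplicity, say $m_1$, is at least $d$. Using $m_i+1\le2^{m_i}$ for the others gives $K<m(m+1)2^{m-d}$. Therefore

$$d+\log_2K<m+2\log_2(m+1)\le\frac{m+C_\eta}{1-\eta}$$

for a suitable $C_\eta$. □

Proposition 2.1 also shows that some condition on the attributes is needed in (a). If even one attribute takes only $L$ values, then $K<L(m+1)^L$, so for fixed $L$ a logarithmic universe cannot suffice.

## 2.2 Mathematical Tools

### 2.2.1 Heights

Let $\mathbb F$ be a finitely generated field of positive transcendence degree over $\mathbb C$. Choose a subfield $\mathbb F_0\supseteq\mathbb C$, algebraically closed in $\mathbb F$, over which $\mathbb F$ has transcendence degree one.

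For each place of the function field $\mathbb F/\mathbb F_0$, let $v$ be the order of vanishing multiplied by the degree of the place. Write $v^+(f)=\max(v(f),0)$. We use the following standard facts [Stichtenoth, 2009, Chapter 1]. Each $v$ vanishes on $\mathbb C^*$ and satisfies $v(fg)=v(f)+v(g)$ and $v(f+g)\ge\min(v(f),v(g))$. For $f\ne0$, only finitely many $v(f)$ are nonzero, and

$$\sum_v v(f)=0. \tag{2.1}$$

The *height* of $f\neq0$ is

$$h(f)=\sum_v v^+(f)=\sum_v v^+(1/f).$$

It is zero exactly when $f\in\mathbb F_0$. Also $h(f^a)=|a|h(f)$, and the height of a nonzero sum is at most the sum of the heights.

Throughout, *algebraic independence is over $\mathbb C$*, not over $\mathbb F_0$. Elements of $\mathbb F$ are algebraically independent if and only if their differentials in $\Omega_{\mathbb F/\mathbb C}$ are linearly independent over $\mathbb F$ [Eisenbud, 1995, Theorem 16.14].

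### 2.2.2 Shared Zeros

The first estimate says that $R$ coprime pairs have only about $\sqrt R$ shared zeros in total, in units of height. Its proof is a standard auxiliary-polynomial argument for greatest common divisors; compare García-Fritz and Pastén [2024].

**Lemma 2.1.** *Let $t_1,\dots,t_r\in\mathbb F$, $r\ge2$, be algebraically independent, with heights at most $H'$. Let $(F_i,G_i)$, $1\le i\le R$, be coprime pairs of nonzero complex polynomials in $r$ variables, of degree at most $e$, where $e\geq1$. Then*

$$\sum_v\max_i\min\{v^+(F_i(t)),v^+(G_i(t))\}\le2r^2e\sqrt R\,H'.$$

*Proof.* Put $D=\lceil re\sqrt R\rceil$ and homogenize each polynomial. The quotient by two coprime forms of degrees $a,b$ in $r+1$ variables has Hilbert series $(1-T^a)(1-T^b)/(1-T)^{r+1}$. Its degree-$D$ part therefore has dimension at most $e^2\binom{D+r-2}{r-2}$. On the other hand,

$$\binom{D+r}{r}>\frac{D^2}{r^2}\binom{D+r-2}{r-2}\ge Re^2\binom{D+r-2}{r-2}.$$

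So some nonzero form of degree $D$ lies in all $R$ ideals. Dehomogenizing gives a nonzero polynomial $P$ with $P=A_iF_i+B_iG_i$ for every $i$, where $P,A_i,B_i$ have degree at most $D$. By independence, $P(t)\ne0$.

Let $\tau_v=\sum_jv^+(1/t_j)$. Every polynomial in $t$ of degree at most $D$ has valuation at least $-D\tau_v$. Applying this to $P$, $A_i$ and $B_i$ yields

$$v(P(t))+D\tau_v\ge\min\{v^+(F_i(t)),v^+(G_i(t))\}\qquad\text{for all }i.$$

By (2.1), the left side sums over $v$ to at most $DrH'\le 2r^2e\sqrt R\,H'$. □

### 2.2.3 Distinct Zeros

The second estimate says that the $2^s$ denominators of one logit type have almost $2^s$ distinct zeros, again in units of height. This is not automatic, because half of the denominators can vanish at a single place.

Let $\sigma_s$ be the probability that a uniformly random $s\times s$ matrix with entries in $\{0,1\}$ is singular.

**Theorem 2.2** [Tikhomirov, 2020]. $\sigma_s=(1/2+o(1))^s$.

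The number $\sigma_s$ is also the probability that $s+1$ independent uniform points of $\{0,1\}^s$ are affinely dependent. To see this, reflect coordinates to move the last point to the origin.

**Lemma 2.2.** *Suppose $16s^2\sigma_s\le1$, and let $x_1,\dots,x_s\in\mathbb F$ be algebraically independent. Then*

$$\sum_v\max_{S\subseteq[s]}v^+\Big(1+\sum_{j\in S}x_j\Big)\ge\frac{h(x_1)}{16s^3\sigma_s}.$$

We construct a space of rational functions that is nearly invariant under multiplication by $x_1$. Counting vertices of cube arrangements through random matrices goes back to work on threshold functions [Zuev, 1989]. The direct sum in Step 2 is familiar from multivariate partial fractions [Brion and Vergne, 1999].

*Proof.* Put $R=2^s$, $\sigma=\sigma_s$ and $L_S=1+\sum_{j\in S}X_j$. For a family $B$ of subsets, write $L_B=\prod_{S\in B}L_S$.

A *basis* is a family of $s$ subsets with linearly independent indicator vectors. Its *vertex* is the unique common zero $u\in\mathbb R^s$ of its forms $L_S$. A basis is *light* if at most $4\sigma R$ of all the forms $L_S$ vanish at its vertex. A *face* of a basis is a subfamily of size $s-1$.

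*Step 1: selecting bases.* Draw $S_1,\dots,S_{s+1}$ independently and uniformly. Suppose the first $s$ form a basis and $L_{S_{s+1}}$ vanishes at its vertex. Then all $s+1$ indicator vectors lie on an affine hyperplane, an event of probability $\sigma$.

By Markov's inequality, the first $s$ sets form a basis that is not light with probability at most $1/4$. They fail to form a basis with probability $\sigma\le1/4$. Hence there are at least $R^s/(2\,s!)$ light bases.

Put $\lambda=1/(8s\sigma)$ and start with all light bases. Whenever a face of a remaining basis lies in remaining bases with fewer than $\lambda$ distinct vertices, delete all bases containing that face. Each step deletes fewer than $\lambda\cdot4\sigma R=R/(2s)$ bases. Each face is used at most once, so there are at most $R^{s-1}/(s-1)!$ steps.

A nonempty collection $\mathcal C$ therefore survives. Every face of a member of $\mathcal C$ lies in members of $\mathcal C$ with at least $\lambda$ distinct vertices.

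*Step 2: comparing dimensions.* Define complex vector spaces

$$V=\operatorname{span}\{1/L_B:B\in\mathcal C\},\qquad W=\operatorname{span}\{1/L_A:A\text{ a face of a member of }\mathcal C\}.$$

Let $V_u$ be the span of the $1/L_B$ for which $B\in\mathcal C$ has vertex $u$. We claim that $V=\bigoplus_uV_u$.

Suppose $\sum_u f_u=0$ with $f_u\in V_u$. Fix $u$ and a vector $w$ with positive coordinates. By homogeneity, $\tau^sf_u(u+\tau w)=f_u(u+w)$ for $\tau>0$. A basis $B$ with another vertex has at most $s-1$ forms vanishing at $u$, so $\tau^s/L_B(u+\tau w)\to0$ as $\tau\to0$. Thus $f_u(u+w)=0$ for all such $w$, and $f_u=0$. This proves the claim.

Now choose $\dim W$ faces $A$ whose functions $1/L_A$ are linearly independent. If $B=A\cup\{S\}\in\mathcal C$ has vertex $u$, then

$$\frac1{L_A}=\frac{\sum_{j\in S}(X_j-u_j)}{L_B}\in\sum_{j=1}^s(X_j-u_j)V_u.$$

So $u$ arises from at most $s\dim V_u$ of the chosen faces. Each chosen face gives at least $\lambda$ vertices. Double counting yields

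$$\dim V\ge\frac{\lambda}{s}\dim W. \tag{2.2}$$

*Step 3: multiplying by $X_1$.* If $B$ has vertex $u$, then $X_1-u_1$ is a linear combination of the forms in $B$. Hence $X_1V\subseteq V+W$.

Let $V^{(i)}=\{f:f,X_1f,\dots,X_1^if\in V\}$. The map $f\mapsto X_1^{i+1}f$ from $V^{(i)}$ to $(V+W)/V$ has kernel $V^{(i+1)}$. Consequently $\dim V^{(i)}\ge\dim V-i\dim W$.

Take $e=\lceil1/(16s^2\sigma)\rceil$. Since $16s^2\sigma\le1$, we have $e<\lambda/s$. By (2.2) there is a nonzero $f$ with $f,X_1^ef\in V$.

*Step 4: taking valuations.* Substitute $X=x$. By independence, $f(x)\ne0$. Put $a_v=\max_Sv^+(L_S(x))$. Every element of $V$ has valuation at least $-sa_v$ at $x$. Applying this to $f$ and $X_1^ef$ gives

$$v(f(x))+sa_v\ge e\,v^+(1/x_1).$$

Summing over $v$ and using (2.1), we obtain $s\sum_va_v\ge e\,h(x_1)$. □

## 2.3 Theory of Identification

The proof of Theorem 2.1(a) proceeds as follows.

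1. If identification fails for too many universes, then counterexamples occur in an analytic family.
2. Such a family is a linear relation among logit shares over a function field.
3. Each pole of one type must be cancelled, either by a zero of its coefficient or by a pole of another type.
4. Lemmas 2.1 and 2.2 show that there are too many poles to cancel.

### 2.3.1 Analytic Families

Put $n=m-1$ and translate the attributes so that $z_m=0$. For $S\subseteq[n]$, type $\beta$ chooses item $m$ from $S\cup\{m\}$ with probability $1/\ell_\beta(S)$, where

$$\ell_\beta(S)=1+\sum_{j\in S}\exp(\beta\cdot z_j).$$

Let $\mathcal D\subseteq\mathbb R^{nd}$ be the set of $\mathbf z$ for which there are distinct $\beta_1,\dots,\beta_{2K}$ whose rows $(1/\ell_{\beta_k}(S))_{S\subseteq[n]}$ are linearly dependent. The difference of two $K$-MNL models has at most $2K$ atoms. So outside $\mathcal D$, the shares of item $m$ determine the model.

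The set $\mathcal D$ is definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal and has analytic cell decomposition [van den Dries and Miller, 1994]. We use three consequences; see also van den Dries [1998].

- A definable set with empty interior has a closure of measure zero.
- A definable family of nonempty sets has a definable selection.
- A definable map on a nonempty open set is analytic on some ball.

It thus suffices to show that $\mathcal D$ has empty interior. **Until the end of Section 2.3.3, suppose that $\mathcal D$ has an interior point, and that $s=n-d$ is positive and satisfies $16s^2\sigma_s\le1$.** In particular, $s\ge2$.

There are then a ball $U$ and distinct analytic maps $\beta_k:U\to\mathbb R^d$ whose rows are dependent at every $\mathbf z\in U$. The complex-valued analytic functions on $U$ form an integral domain. By the vanishing of minors, the rows are dependent over its fraction field.

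Keep a minimal dependent set of rows, indexed by $[N]$. No row is zero, so $2\le N\le2K$. Define functions on $U$, and the field they generate, by

$$\theta_{kj}=\exp(\beta_k(\mathbf z)\cdot z_j),\qquad \ell_k(S)=1+\sum_{j\in S}\theta_{kj},\qquad\mathbb F=\mathbb C(\theta_{kj}:k\in[N],\,j\in[n]).$$

### 2.3.2 Algebraic Independence

We have no control over how the types depend on $\mathbf z$. However, each type has only $d$ coordinates, and this limits the relations among its weights.

**Lemma 2.3.** *Let $\gamma:U\to\mathbb R^d$ be analytic and not identically zero. There is a set $J_0\subseteq[n]$ with $|J_0|\ge n-d$ and the following properties.*

1. *The functions $\exp(\gamma\cdot z_j)$, $j\in J_0$, are algebraically independent.*
2. *If $\gamma':U\to\mathbb R^d$ is analytic and is not a constant rational multiple of $\gamma$, then there is $I_0\subseteq J_0$ with $|J_0\setminus I_0|\le d$ such that the $2|I_0|$ functions $\exp(\gamma\cdot z_j),\exp(\gamma'\cdot z_j)$, $j\in I_0$, are algebraically independent.*

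*Proof.* Over the fraction field, choose a column basis $P$ of the $d\times nd$ Jacobian of $\gamma$. These columns remain independent in the Jacobian of $(\gamma,\gamma')$. Extend them to a column basis $P'$ of that matrix. Then $|P|\le d$ and $|P'\setminus P|\le d$. Let $J_0$ be the items with no coordinate in $P$, and $I_0$ those with no coordinate in $P'$.

For the second property, choose $\mathbf z^*$ at which the columns $P'$ are independent and the vectors $b=\gamma(\mathbf z^*)$ and $b'=\gamma'(\mathbf z^*)$ are linearly independent over $\mathbb Q$. This excludes only countably many null sets.

Near $\mathbf z^*$, the map $(\gamma,\gamma')$ has constant rank. Its level set through $\mathbf z^*$ is therefore locally a graph over the coordinates outside $P'$. In particular, $(z_j)_{j\in I_0}$ can range over an open set while $(\gamma,\gamma')$ stays equal to $(b,b')$.

On this level set, distinct monomials in our functions become exponentials

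$$\exp\Big(\sum_{j\in I_0}(a_jb+a_j'b')\cdot z_j\Big),\qquad a_j,a_j'\in\mathbb Z_{\ge0},$$

of distinct linear forms. These are linearly independent on any open set, so there is no polynomial relation. The first property follows by the same argument using $\gamma$ and $P$ alone. □

Some $\beta_k$ is nonzero, so $\mathbb F$ has positive transcendence degree. Fix heights as in Section 2.2.1 and let $H=\max_{k,j}h(\theta_{kj})$. The $\theta_{kj}$ generate $\mathbb F$, so $H>0$. Also $h(\ell_k(S))\le nH$ for all $k$ and $S$.

Relabel so that $H=h(\theta_{11})$, and write $x_j=\theta_{1j}$. The function $x_1$ is nonconstant, so Lemma 2.3 applies to $\gamma=\beta_1$. By the exchange property of algebraic independence, there is a set $J$ with

$$1\in J\subseteq J_0\cup\{1\},\qquad |J|=s,\qquad (x_j)_{j\in J}\text{ algebraically independent}.$$

### 2.3.3 Counting Poles

The following quantities count the poles of type $1$, and those it shares with type $k$ on the same slate:

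$$\Lambda=\sum_v\max_{S\subseteq J}v^+(\ell_1(S)),\qquad
\Gamma_k=\sum_v\max_{S\subseteq J}\min\{v^+(\ell_1(S)),v^+(\ell_k(S))\}.$$

Lemma 2.2 gives

$$\Lambda\ge\frac{H}{16s^3\sigma_s}. \tag{2.3}$$

**Lemma 2.4 (Cancellation).** $\displaystyle\Lambda\le N^2nH+\sum_{k=2}^N\Gamma_k.$

*Proof.* By minimality, rows $2,\dots,N$ are independent on some set $\mathcal B$ of $N-1$ columns. Let $c_1,\dots,c_N$ be the signed maximal minors of the $N\times(N-1)$ matrix on these columns. Then $c_1\ne0$, and $c$ spans the left kernel of that matrix. The full matrix also has a nonzero left kernel, so

$$\frac{c_1}{\ell_1(S)}=-\sum_{k\ge2}\frac{c_k}{\ell_k(S)}\qquad\text{for every }S\subseteq[n]. \tag{2.4}$$

Put $\pi_v=\sum_k\sum_{B\in\mathcal B}v^+(\ell_k(B))$. Expanding the minors shows that $v(c_k)\ge-\pi_v$ for all $k$. Thus $\rho_v=v(c_1)+\pi_v$ is nonnegative, and (2.1) gives $\sum_v\rho_v\le N^2nH$.

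Taking valuations in (2.4), we obtain $v^+(\ell_1(S))\le\rho_v+\max_{k\ge2}v^+(\ell_k(S))$. Since $\rho_v\ge0$, it follows that

$$v^+(\ell_1(S))\le\rho_v+\sum_{k\ge2}\min\{v^+(\ell_1(S)),v^+(\ell_k(S))\}.$$

Maximize over $S\subseteq J$ and sum over $v$. □

**Lemma 2.5 (Shared poles).** *For every $k\ge2$, we have $\Gamma_k\le16n^42^{m/2}H$.*

*Proof.* Write $y_j=\theta_{kj}$. If the subsets of $J$ are divided into classes, then $\Gamma_k$ is at most the sum of the corresponding quantities for the classes. We call these their *contributions*.

*Case 1: $\beta_k=(b/a)\beta_1$ for coprime integers $a\ge1$ and $b$.* Here $b\ne a$. If $b=0$, every $\ell_k(S)$ is a nonzero constant and $\Gamma_k=0$.

Otherwise put $t_j=\exp(\beta_1\cdot z_j/a)$ and $g=\max(a,|b|)$. Since $x_j=t_j^a$ and $y_j=t_j^b$, Bézout's identity gives $t_j\in\mathbb F$. The $t_j$ with $j\in J$ are algebraically independent and have height at most $H/g$.

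For $|S|\ge2$, consider the polynomials

$$F_S=1+\sum_{j\in S}T_j^a,\qquad G_S=\Big(1+\sum_{j\in S}T_j^b\Big)\prod_{j\in S}T_j^{\max(-b,0)},$$

which have degree at most $ng$. The polynomial $F_S$ is irreducible, because its homogenization defines a smooth hypersurface in $\mathbb P^{|S|}$. If $b>0$, then $G_S$ is irreducible of a different degree. If $b<0$, then $F_S$ has a zero at which exactly one variable indexed by $S$ vanishes, and $G_S$ is nonzero there. In both cases the pair is coprime.

We have $\ell_1(S)=F_S(t)$ and

$$v^+(\ell_k(S))\le v^+(G_S(t))+g\sum_{j\in J}v^+(1/t_j).$$

The last term does not depend on $S$ and sums over $v$ to at most $nH$. The sets with $|S|\le1$ contribute at most another $nH$. Lemma 2.1 now gives $\Gamma_k\le2n^32^{s/2}H+2nH$, which is within the stated bound.

*Case 2: $\beta_k$ is not a rational multiple of $\beta_1$.* Take $I_0$ from Lemma 2.3 with $\gamma'=\beta_k$. Put $I=I_0\cap J$ and $E=J\setminus I$. Then $|E|\le d+1$, and $(x_j,y_j)_{j\in I}$ is algebraically independent.

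For disjoint sets $A\subseteq J$ and $I'\subseteq I$, define the *box*

$$[A,I']=\{A\cup S':S'\subseteq I'\}.$$

Call it *free* if $\ell_1(A)$, $\ell_k(A)$ and $(x_j,y_j)_{j\in I'}$ are algebraically independent. These are $2|I'|+2\le2n$ elements, each of height at most $nH$. For $S$ in a free box, $\ell_1(S)$ and $\ell_k(S)$ are nonzero linear forms in disjoint sets of these elements. By Lemma 2.1, a free box contributes at most

$$8n^32^{|I|/2}H. \tag{2.5}$$

A box consisting of a single set contributes at most $nH$, so it obeys (2.5) whether or not it is free.

We claim that, for each $A\subseteq E$, the box $[A,I]$ splits into at most $2n$ boxes of these two kinds. To any box attach the $\mathbb F$-vector space

$$Z(A,I')=\big\{(a,a')\in\mathbb F^2:\ a\,\mathrm d\ell_1(A)+a'\,\mathrm d\ell_k(A)\in\operatorname{span}(\mathrm dx_j,\mathrm dy_j:j\in I')\big\}.$$

The box is free exactly when this space is zero.

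For $j\in I'$, split the box into $[A,I'\setminus\{j\}]$ and $[A\cup\{j\},I'\setminus\{j\}]$. The spaces of both children lie in $Z(A,I')$. If $(a,a')$ belongs to both, then by subtraction $a\,\mathrm dx_j+a'\,\mathrm dy_j$ lies in the span of the differentials indexed by $I'\setminus\{j\}$. This forces $a=a'=0$. Hence the dimensions of the children sum to at most the dimension of the parent.

Starting from $[A,I]$, keep splitting every box that is neither free nor a single set. At each depth the dimensions sum to at most $2$, so at most two boxes are split. This gives at most $2|I|$ splits and at most $2|I|+1\le2n$ final boxes, as claimed.

Summing (2.5) over these boxes and over all $A\subseteq E$ yields

$$\Gamma_k\le2^{|E|}\cdot2n\cdot8n^32^{(s-|E|)/2}H=16n^42^{(s+|E|)/2}H.$$

Finally, $s+|E|\le(n-d)+(d+1)=m$. □

### 2.3.4 Proof of the Main Theorem

*Proof of Theorem 2.1(a).* The hypothesis gives $d+\log_2K\le m/(2+\eta)$. In particular, $K\le2^{m/2}$ and $s=m-1-d\ge m/2-1$. By Theorem 2.2, the condition $16s^2\sigma_s\le1$ holds once $C_\eta$ is large.

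Suppose $\mathcal D$ has an interior point. Combine (2.3) with Lemmas 2.4 and 2.5, use $N\le2K$, and divide by $H>0$:

$$\frac1{16s^3\sigma_s}\le4K^2m+32Km^42^{m/2}\le36Km^42^{m/2}.$$

By Theorem 2.2, the left side is at least $2^{m-d-o(m)}$. The error term is uniform in $d$ and $K$ because $m/2-1\le s\le m$. Therefore

$$d+\log_2K\ge m/2-o(m).$$

For large $C_\eta$, this contradicts $d+\log_2K\le m/(2+\eta)$.

So $\mathcal D$ has empty interior, and its closure is null. The preimage of that closure under $\mathbf z\mapsto(z_j-z_m)_{j<m}$ is the required closed null set. □

## 2.4 Polynomial Learnability

For linear utilities and generic attributes, Theorem 2.1 supplies the identifiability needed for a grid search of the kind proposed by Hu [2022]. We measure error by the Wasserstein distance $\mathcal W_1$, which does not depend on how types are labeled.

**Corollary 2.1.** *Fix $K$, a $K$-identifying universe $\mathbf z$ and a bound $B$. For $\epsilon,\delta\in(0,1)$, any $K$-MNL model supported in $[-B,B]^d$ can be estimated within $\epsilon$ in $\mathcal W_1$, with probability at least $1-\delta$, using $\operatorname{poly}(1/\epsilon)\log(2/\delta)$ independent single choices on chosen slates and that many real operations. The polynomial, including its degree, may depend on $\mathbf z$, $K$ and $B$.*

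*Proof.* On the compact set of parameter pairs, $\mathcal W_1(\mu,\nu)$ is continuous and semialgebraic, and $\|p_\mu-p_\nu\|_\infty$ is continuous and subanalytic. The first vanishes wherever the second does. The Łojasiewicz inequality [Bierstone and Milman, 1988, Theorem 6.4] then gives $a,C>0$ with

$$\mathcal W_1(\mu,\nu)^a\le C\|p_\mu-p_\nu\|_\infty.$$

Put $\xi=\epsilon^a/(3C)$. By Hoeffding's inequality, $O(\xi^{-2}\log(m2^m/\delta))$ choices per slate estimate all probabilities within $\xi$, with probability at least $1-\delta$.

The probabilities are Lipschitz in the parameters. Hence a grid of $O(1+\xi^{-K(d+1)})$ models contains one whose probabilities are within $\xi$ of the truth. The grid model $\hat\mu$ closest to the empirical probabilities satisfies $\|p_{\hat\mu}-p_\mu\|_\infty\le3\xi$, so $\mathcal W_1(\hat\mu,\mu)\le\epsilon$. □

**Slate selection.** In a larger generic universe, it is enough to use a fixed subset of items of the size in Theorem 2.1(a). This requires $O_\eta\big((2^dK)^{2+\eta}\big)$ slates, each with $O(d+\log K)$ items.

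# Chapter 3. Conclusion

With linear utilities and generic attributes, the least number of items that identifies all $K$-MNL models lies between $(1-o(1))(d+\log_2K)$ and $(2+o(1))(d+\log_2K)$, as $d+\log_2K\to\infty$. Thus $m$ generic items can resolve exponentially many types without observing anyone twice.

We have not determined the leading constant. Reaching $1$ by this method would require improving both the $N^2$ term in Lemma 2.4 and the square root in Lemma 2.5. The proof gives no test for whether a particular universe is exceptional, and no explicit degree in Corollary 2.1. The results concern linear utilities and do not address the free-weight quantity $\phi(K)$ of Hu [2022].
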